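# Narrow attention: sharp head dimension thresholds for the NNGP and NTK

Claude

*Autonomous unpublished manuscript*

## Abstract

Hron et al. (2020) derived the neural network Gaussian process (NNGP) kernel and the neural tangent kernel (NTK) of multi-head attention. They send both the number of heads and the query/key dimension $d$ of each head to infinity, while the context length $s$ and the logit standard deviation $\beta$ stay fixed. We determine, up to universal constants, the worst-case error caused by the limit in $d$, as a function of $d$, $s$ and $\beta$. At the critical scaling $\beta\asymp\sqrt{\log s}$, both kernels are uniformly accurate if and only if $d\gg\log^2 s$, however many heads are used. For sharper attention the NNGP threshold falls as $\log^3 s/\beta^2$, whereas the NTK threshold remains $\log^2 s$. At the critical scaling, the NNGP threshold for $L$ residual blocks is $\log^{L+1}s$. The lower bounds come from explicit layer-normalised inputs on which the softmax has a first-order phase transition. Finally, normalising the queries reduces the NNGP error of a layer to order $1/d$ at every context length and temperature.

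## 1 Introduction

Much of the theory of attention at initialisation replaces the query–key products by Gaussian variables. Hron et al. (2020, theorem 3) justified this step and used it to obtain the NNGP kernel and NTK of attention networks. Their theorem requires the dimension $d$ of each head to diverge at a fixed context length. Transformers are usually scaled differently: $d$ stays close to the original value of 64 (Vaswani et al., 2017), while the number of heads and the context length grow. We ask how far the theorem extends in this direction.

To see the difficulty, consider the logits of one head on unit tokens $x_1,\dots,x_s$,
$$
G_{ai}(x)=\frac{\beta}{\sqrt d}\,x_a^\top W^Q (W^K)^\top x_i , \tag{1}
$$
where the weights are standard Gaussian. Given $W^Q$, each row of $G$ is exactly Gaussian. Its scale, however, is proportional to the length of the query, which has relative fluctuations of order $d^{-1/2}$. A finite head therefore runs at a random temperature. Averaging over heads removes the randomness but leaves a bias, whose size depends on how abruptly a softmax over $s$ tokens can react to temperature.

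Existing results do not determine this bias. Dinan et al. (2023) work to leading order in $1/d$, and Sakai et al. (2025) and Zhu and Li (2026) identify the limits with finitely many heads. Bordelon et al. (2024) treat the limits in head count and head dimension separately. Agazzi et al. (2026) give rates for tensor programs, including attention with the $d^{-1}$ scaling. All of these keep the context length fixed. Hayase et al. (2025) and Hayase and Karakida (2026) let it grow, and obtain spectral laws for orthogonal tokens, fixed $\beta$, and $d$ proportional to $s$. High-dimensional central limit theorems give polylogarithmic sufficient conditions for probabilities of rectangles (Chernozhukov et al., 2022), but no lower bound for these kernels.

The closest long-context theory is that of Giorlandino and Goldt (2026). They model the logits by the random energy model of Derrida (1981) at infinite width, and identify $\beta\asymp\sqrt{\log s}$ as the critical scaling. The larger scaling $\beta\asymp\log s$ has also been proposed (Chiang and Cholak, 2022). The observation that query length acts as a temperature is also used by Yang (2026), for Gaussian tokens and a given score matrix.

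We prove matching upper and lower bounds on the bias over all layer-normalised inputs. Table 1 lists the resulting thresholds. To our knowledge, these are the first sharp bounds for the attention NNGP and NTK that are joint in head dimension, context length and temperature.

**Table 1. Overview of the thresholds.** As $d,s,\beta\to\infty$, the worst-case error vanishes if and only if $d$ divided by the entry diverges. The NTK error is measured relative to the largest possible NTK entry. A dash marks a case where our bounds do not match.

| Logit scale | NNGP | NTK | NNGP, normalised queries | NNGP, $L$ blocks |
|---|---|---|---|---|
| $\beta\le\sqrt{\log s}$ | $\beta^4$ | $\beta^4$ | $1$ | $\beta^{2L+2}$ |
| $\beta\asymp\sqrt{\log s}$ | $\log^2 s$ | $\log^2 s$ | $1$ | $\log^{L+1}s$ |
| $\beta\asymp\log s$ | $\log s$ | $\log^2 s$ | $1$ | – |
| $\beta\ge\log^{3/2}s$ | $1$ | $\log^2 s$ | $1$ | – |

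## 2 Definitions and notation

**Inputs:** An input $x$ is a sequence of at most $s$ unit vectors $x_i\in\mathbb R^n$, where $n$ is arbitrary. Unit length models layer normalisation, with the usual factor $n^{-1/2}$ absorbed into the tokens. For two inputs we write $\tilde\kappa_{ij}=\langle x_i,x'_j\rangle$.

**Multi-head attention:** Let $\zeta$ be the row-wise softmax. One output channel of a layer with $H$ heads is
$$
f_a(x)=\frac{1}{\sqrt{Hd_V}}\sum_{h=1}^H\sum_i\zeta(G^h(x))_{ai}\;x_i^\top W^{h,V}W^{h,O}.
$$
Here $G^h$ is given by (1) with $W^{h,Q},W^{h,K}\in\mathbb R^{n\times d}$, while $W^{h,V}\in\mathbb R^{n\times d_V}$ and $W^{h,O}\in\mathbb R^{d_V}$. All weights are independent standard Gaussians. In the notation of Hron et al., $d=d^G$ and $\beta=\sigma_Q\sigma_K$.

**NNGP/NTK:** With gradients taken over all weights of the layer, define
$$
\kappa^d_{ab}(x,x')=\mathbb E[f_a(x)f_b(x')],\qquad
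\Theta^d_{ab}(x,x')=\mathbb E\langle\nabla f_a(x),\nabla f_b(x')\rangle .
$$
Neither depends on $H$ or $d_V$. Since the heads are i.i.d., these are also the NNGP kernel and the NTK obtained as $H\to\infty$ at fixed $d$.

The kernels of Hron et al. (2020, theorem 3 and appendix B.2), for a layer acting on fixed inputs, are
$$
\kappa^\infty_{ab}=\sum_{i,j}\tilde\kappa_{ij}\,\mathbb E[\zeta(G)_{ai}\zeta(G')_{bj}],
$$
$$
\Theta^\infty_{ab}=2\kappa^\infty_{ab}+2\beta^2\tilde\kappa_{ab}\sum_{i,j,k,l}\tilde\kappa_{ij}\tilde\kappa_{kl}\,
\mathbb E\Big[\frac{\partial\zeta(G)_{ai}}{\partial G_{ak}}\frac{\partial\zeta(G')_{bj}}{\partial G'_{bl}}\Big].
$$
In these formulas $G$ and $G'$ are the values at $x$ and $x'$ of a centred Gaussian process with $\mathbb E[G_{ai}G'_{bj}]=\beta^2\tilde\kappa_{ab}\tilde\kappa_{ij}$.

**Errors:** Let $\mathcal E_{\rm NNGP}$ and $\mathcal E_{\rm NTK}$ be the suprema of $|\kappa^d_{ab}-\kappa^\infty_{ab}|$ and $|\Theta^d_{ab}-\Theta^\infty_{ab}|$ over $n,x,x',a,b$. We assume $\beta\ge1$, $s\ge3$ and $d\ge1$ throughout, and put
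$$
\Lambda=\min\{\beta^2,\log s\}.
$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless stated otherwise.

## 3 Head dimension and kernel behaviour

This section states the results for one layer and outlines the arguments. The proofs are in Appendix A.

### 3.1 The NNGP kernel

**Theorem 1 (NNGP error).** *For all $\beta$, $s$ and $d$,*
$$
\mathcal E_{\rm NNGP}\asymp\frac1d+\min\Big\{1,\ \frac{\Lambda^{3/2}}{\beta\sqrt d},\ \frac{\Lambda^{5/2}}{\beta d}\Big\}.
$$

For $\beta\le\sqrt{\log s}$ the error is of order $\min\{1,\beta^4/d\}$. At any fixed $\beta$, the kernel of Hron et al. is therefore accurate to order $1/d$ uniformly over all context lengths. At $\beta\asymp\sqrt{\log s}$ the error stays bounded away from zero until $d$ exceeds $\log^2 s$. Since $\kappa^d$ is the exact output covariance for every $H$, additional heads do not help.

Beyond the critical scaling the error decreases again. The reason is that keys and values share the same Gram matrix. The attended token is then the gradient of a convex function, the free energy of the row. Integration by parts bounds the change in the kernel by the change in this free energy, which is small for large $\beta$.

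### 3.2 The NTK

The NTK involves the Hessian of the free energy, and does not improve in the same way.

**Theorem 2 (NTK error).** *Every entry of $\Theta^d$ and $\Theta^\infty$ is at most $5\beta\sqrt\Lambda$ in absolute value, and*
$$
\mathcal E_{\rm NTK}\lesssim\beta\sqrt\Lambda\,\min\Big\{1,\frac{\Lambda^2}{d}\Big\}.
$$
*There is a universal $C_0$ such that both bounds are attained up to constants whenever $\Lambda,d\ge C_0$.*

For example, take $\beta=\log s$ and $\log s\ll d\le\log^2 s$. The limiting NNGP kernel is then uniformly accurate, while the worst-case NTK error has the same order as the largest NTK entry.

### 3.3 Inputs attaining the bounds

The basic example is a text with a few frequent words and many rare ones, all embedded orthogonally. At small $\beta$, the frequent words receive the attention because of their multiplicity. At large $\beta$, the rare words receive it because the largest logit is among them. With suitable multiplicities, the attention switches within a window of relative width $1/\Lambda$ in $\beta$. A head with $d\ll\Lambda^2$ does not hold its temperature within this window.

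To cover large $\beta$, we attach this switch as a small tag to two otherwise symmetric groups of words, where it decides near-ties between the groups. We compare the result with an input in which both groups carry the same tags. The outputs on these two inputs nearly agree at one temperature and separate on either side of it. Temperature fluctuations therefore increase their distance in the kernel.

## 4 Beyond the vanilla attention layer

### 4.1 Query normalisation

Normalising queries and keys is a common modification of attention (Henry et al., 2020). Suppose that only the queries are normalised, so that $(W^Q)^\top x_a$ is rescaled to length $\sqrt d$ in (1).

**Proposition 3.** *With normalised queries, $\mathcal E_{\rm NNGP}\asymp1/d$ for all $\beta$, $s$ and $d$.*

All dependence on $s$ and $\beta$ in Theorem 1 is thus caused by the lengths of the queries.

### 4.2 Depth

For $d\le\infty$, let $\mathcal A^d_\beta$ be the map $\tilde\kappa\mapsto\kappa^d$, acting on the Gram matrix of all tokens of $x$ and $x'$. An attention layer with a skip connection, followed by layer normalisation, has the kernel map
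$$
\kappa\mapsto{\rm LN}\big(\kappa+\mathcal A^d_\beta(\kappa)\big),\qquad {\rm LN}(\kappa)_{ij}=\kappa_{ij}/\sqrt{\kappa_{ii}\kappa_{jj}} .
$$
As in Hron et al., the kernel of a deep network is the composition of the maps of its blocks. Let $\mathcal E_L$ be the largest entrywise difference between the $L$-block kernels with head dimensions $d$ and $\infty$. The supremum is over all inputs and all logit scales $\beta_1,\dots,\beta_L\in[1,\beta]$ of the blocks.

**Theorem 4 (depth).** *For each $L$ there are constants $c_L,C_L>0$ such that, whenever $\Lambda,d\ge C_L$,*
$$
c_L\min\Big\{1,\frac{\Lambda^{L+1}}{d}\Big\}\le\mathcal E_L\le C_L\min\Big\{1,\frac{\Lambda^2\beta^{2L-2}}{d}\Big\}.
$$

The two sides match whenever $\beta=O(\sqrt{\log s})$. At the critical scaling, no fixed power of $\log s$ is a sufficient head dimension for all depths.

## 5 Conclusion

The attention kernels of Hron et al. remain accurate at arbitrary context length when the logit scale is fixed. When it grows, the head dimension must exceed the thresholds in Table 1, and none of them can be lowered.

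These are worst-case statements with unoptimised constants, and they do not predict the error on natural text. Theorem 2 concerns a single layer. The deep NTK, and the sharp depth dependence for $\beta\gg\sqrt{\log s}$, are not settled here.

## References

Agazzi, A., Mosig García, E., and Trevisan, D. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.

Bordelon, B., Chaudhry, H. T., and Pehlevan, C. Infinite limits of multi-head transformer dynamics. arXiv:2405.15712, 2024.

Bovier, A., Kurkova, I., and Löwe, M. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Annals of Probability*, 30, 2002.

Chatterjee, S. *Superconcentration and Related Topics*. Springer, 2014.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. Improved central limit theorem and bootstrap approximations in high dimensions. *Annals of Statistics*, 50, 2022.

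Chiang, D. and Cholak, P. Overcoming a theoretical limitation of self-attention. *ACL*, 2022.

Derrida, B. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

Dinan, E., Yaida, S., and Zhang, S. Effective theory of transformers at initialization. arXiv:2304.02034, 2023.

Giorlandino, A. and Goldt, S. Two failure modes of deep transformers and how to avoid them: a unified theory of signal propagation at initialisation. *ICLR*, 2026.

Hayase, T., Collins, B., and Karakida, R. Gaussian equivalence for self-attention: asymptotic spectral analysis of attention matrix. arXiv:2510.06685, 2025.

Hayase, T. and Karakida, R. Gaussian equivalence for multi-head self-attention. arXiv:2610.10033, 2026.

Henry, A., Dachapally, P. R., Pawar, S., and Chen, Y. Query-key normalization for transformers. *Findings of EMNLP*, 2020.

Hron, J., Bahri, Y., Sohl-Dickstein, J., and Novak, R. Infinite attention: NNGP and NTK for deep attention networks. *ICML*, 2020.

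O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Reeb, D. and Wolf, M. M. Tight bound on relative entropy by entropy difference. *IEEE Transactions on Information Theory*, 61, 2015.

Sakai, M., Karakida, R., and Imaizumi, M. Infinite-width limit of a single attention layer: analysis via tensor programs. *NeurIPS*, 2025.

Vaswani, A., et al. Attention is all you need. *NeurIPS*, 2017.

Yang, N. Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895, 2026.

Zhu, T. and Li, J. Infinite-width limit of transformers via tensor programs. arXiv:2612.43392, 2026.

## A Proofs

**Notation:** Put
$$
\lambda=\log s,\qquad \delta=\sqrt\Lambda/\beta\le1,\qquad N=\beta^2\delta=\beta\sqrt\Lambda .
$$
Euclidean and Frobenius norms are written $|\cdot|$. Let $Z\sim\mathcal N(0,I_n)$. For vector- or matrix-valued functions of $Z$, write $(U,V)=\mathbb E\langle U(Z),V(Z)\rangle$ and $\|U\|^2=(U,U)$. The Gaussian noise operator is
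$$
T_\rho V(z)=\mathbb E\,V(\rho z+\sqrt{1-\rho^2}Z).
$$
It equals $\sum_k\rho^k\Pi_k$, where $\Pi_k$ projects onto Hermite degree $k$.

For an input $x$ and $r>0$, put $\gamma=\beta\sqrt r$ and $\xi_i=\langle Z,x_i\rangle$, and define
$$
p_i(r)=\frac{e^{\gamma\xi_i}}{\sum_je^{\gamma\xi_j}},\qquad F_r=\sum_ip_ix_i,\qquad
\Sigma_r=\frac12\sum_{i,j}p_ip_j(x_i-x_j)(x_i-x_j)^\top .
$$
Then $\nabla_ZF_r=\gamma\Sigma_r$ and $\operatorname{tr}\Sigma_r=1-|F_r|^2\le1$. Primes refer to $x'$, and $\mathbb E_p$ denotes the average over $i\sim p$.

**Proof technique:** We condition on the queries $q=(W^Q)^\top x_a/\sqrt d$ and $q'=(W^Q)^\top x'_b/\sqrt d$. Put
$$
\rho=\langle x_a,x'_b\rangle,\qquad R=|q|^2,\qquad R'=|q'|^2,\qquad \hat\rho=\langle q,q'\rangle/\sqrt{RR'} .
$$
Both $R$ and $R'$ have the law $\chi^2_d/d$. Given $W^Q$, the vectors $W^Kq/|q|$ and $W^Kq'/|q'|$ are standard Gaussian with correlation $\hat\rho$. Hence
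$$
\kappa^d=\mathbb E\,(F_R,T_{\hat\rho}F'_{R'}),\qquad
\kappa^\infty=(F_1,T_\rho F'_1),\qquad
\Theta^\infty=2\kappa^\infty+2\beta^2\rho\,(\Sigma_1,T_\rho\Sigma'_1). \tag{2}
$$

Let $\Sigma,\Sigma'$ denote $\Sigma_R,\Sigma'_{R'}$ evaluated at these two vectors. The gradients in $W^O$ and $W^V$ each contribute $\kappa^d$ to the NTK. Adding those in $W^K$ and $W^Q$ gives
$$
\Theta^d=2\kappa^d+\beta^2\,\mathbb E[\langle q,q'\rangle\langle\Sigma,\Sigma'\rangle]+\frac{\beta^2\rho}{d}\,\mathbb E\langle\Sigma W^K,\Sigma'W^K\rangle. \tag{3}
$$
Let $\mathsf P$ project onto the span of $q,q'$, and let $k_0\le2$ be its rank. Given $W^Q$, the matrix $W^K(I-\mathsf P)$ is independent of $\Sigma,\Sigma'$. Therefore
$$
\Theta^d=2\kappa^d+\beta^2\,\mathbb E\Big[\Big(\langle q,q'\rangle+\rho-\frac{\rho k_0}{d}\Big)(\Sigma_R,T_{\hat\rho}\Sigma'_{R'})\Big]+\frac{\beta^2\rho}{d}\,\mathbb E\langle\Sigma W^K\mathsf P,\Sigma'W^K\mathsf P\rangle. \tag{4}
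$$

### A.1 Upper bounds for one layer

Lemma 9 expresses $(R,R',\hat\rho)$ through a $2\times2$ Wishart matrix $S$ of mean $I$, with $R$ and $R'$ linear in $S$. It also provides a neighbourhood $\mathcal U$ of $I$ on which $T_{\hat\rho}$ has bounded derivatives.

*Proof of the upper bounds in Theorem 1 and Proposition 3.* Lemma 9 applied to $(F_1,T_{\hat\rho}F'_1)$ gives
$$
|\mathbb E\,(F_1,T_{\hat\rho}F'_1)-\kappa^\infty|\lesssim1/d .
$$
This is the upper bound in Proposition 3.

By Lemma 6, replacing $F_1,F_1'$ by $F_R,F'_{R'}$ changes the integrand by $O(\delta\Lambda(|R-1|+|R'-1|))$ on $\mathcal U$. Off $\mathcal U$, which has probability $O(d^{-2})$, the change is at most 2. Thus $\mathcal E_{\rm NNGP}\lesssim1/d+\delta\Lambda/\sqrt d$.

Next consider $\Phi(S)=(F_R,T_{\hat\rho}F'_{R'})$. Its derivatives up to order two are combinations, with bounded coefficients, of terms $(\partial^iF,(\partial^jT)\,\partial^kF')$ with $i+j+k\le2$. By Lemmas 5(c) and 6, such a term is

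- $O(1)$ if $i+k=0$;
- $O(\sqrt\delta\Lambda)$ if $i+k=1$;
- $O(\delta\Lambda^2)$ if $i+k=2$.

Lemma 9(b) gives $\mathcal E_{\rm NNGP}\lesssim(1+\delta\Lambda^2)/d$. Together with $\mathcal E_{\rm NNGP}\le2$, this proves the upper bound. ∎

*Proof of the upper bounds in Theorem 2.* Integrate $\mathbb E\langle W^Kq,F_R\rangle$ by parts, once in $W^K$ and once in $q$. Equating the two results gives
$$
\mathbb E[R\operatorname{tr}\Sigma]=d^{-1}\,\mathbb E\operatorname{tr}\big((W^K)^\top\Sigma W^K\big).
$$
Since $\Sigma^2\preceq\Sigma$, equation (3) and Lemma 5(a) bound each diagonal entry of $\Theta^d$ by
$$
2+2\beta^2\,\mathbb E[R\operatorname{tr}\Sigma]\le2+2\min\{\beta^2,\beta\sqrt{2\lambda}\}\le5N .
$$
The same bound holds for $\Theta^\infty$ by (2). It extends to all entries by positive semidefiniteness.

It remains to prove $\mathcal E_{\rm NTK}\lesssim N\Lambda^2/d$ for $d\ge3$. In this range $\mathbb E[(1+R)^2(1+1/R)]\lesssim1$. Let
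$$
\Phi(S)=\beta^2(\langle q,q'\rangle+\rho)(\Sigma_R,T_{\hat\rho}\Sigma'_{R'}).
$$
By Lemma 5(c), $\Phi$ and its first two derivatives are $O(N\Lambda^2)$ on $\mathcal U$. By Lemma 5(d), $\mathbb E\Phi^2\lesssim N^2$. Hence $|\mathbb E\Phi(S)-\Phi(I)|\lesssim N\Lambda^2/d$.

The term with $\rho k_0/d$ in (4) is $O(N/d)$ by Lemma 5(d). For the last term, use an orthonormal basis of the range of $\mathsf P$ that starts with $q/|q|$. It gives
$$
\mathbb E\big[|\Sigma W^K\mathsf P|^2\,\big|\,W^Q\big]\le\|\Sigma_RZ\|^2+\|\Sigma_R\|^2,
$$
and likewise for $\Sigma'$. By Cauchy–Schwarz and Lemma 5(d), the last term is $O((\Lambda^2+N)/d)$. Finally, $|\kappa^d-\kappa^\infty|\lesssim\Lambda^2/d$ by the preceding proof. ∎

Part (a) of the next lemma is the usual integration by parts of spin glass theory (see Chatterjee, 2014). Part (b) is a pointwise version of the fact that a system with $s$ states has heat capacity $O(\log^2s)$ (Reeb and Wolf, 2015).

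**Lemma 5 (sensitivity to temperature).**

*(a) For all $r>0$, $\mathbb E\operatorname{tr}\Sigma_r\le\sqrt{2\lambda}/\gamma$. This remains true if deterministic offsets are added to the logits.*

*(b) For $r\in[\frac12,2]$ and $k\le2$, $|\partial_r^kp_i(r)|\lesssim\lambda^k\big(p_i(r)+p_i(r/4)\big)$ pointwise.*

*(c) For $r\in[\frac12,2]$ and $k\le2$,*
$$
\|\partial_r^kF_r\|\lesssim\Lambda^k,\qquad\|\partial_rF_r\|\lesssim\sqrt\delta\Lambda,\qquad\|\partial_r^k\Sigma_r\|\lesssim\sqrt\delta\Lambda^k .
$$

*(d) For all $r>0$, $\beta^2\|\Sigma_r\|^2\lesssim N(1+r^{-1/2})$ and $\beta^2\|\Sigma_rZ\|^2\lesssim\Lambda^2(1+r)^2/r$.*

*Proof.* (a) Gaussian integration by parts gives
$$
\gamma\,\mathbb E\operatorname{tr}\Sigma_r=\mathbb E\langle Z,F_r\rangle\le\mathbb E\max_i\xi_i\le\sqrt{2\lambda}.
$$

(b) Put $D=\gamma\partial_\gamma=2r\partial_r$ and $\eta_i=\gamma(\xi_i-\mathbb E_p\xi)$. Then
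$$
Dp_i=p_i\eta_i,\qquad D^2p_i=p_i(\eta_i^2+\eta_i-\mathbb E_p\eta^2). \tag{5}
$$
Let $g_i=\gamma(\max_j\xi_j-\xi_i)\ge0$. If $g_i>4\lambda$ and $k\le4$, then
$$
p_ig_i^k\le e^{-g_i}g_i^k\lesssim e^{-\lambda}e^{-g_i/2}\le p_i(r/4).
$$
So $p_ig_i^k\lesssim\lambda^k(p_i(r)+p_i(r/4))$ for every $i$, and summing gives $\mathbb E_pg^k\lesssim\lambda^k$. Since $\eta_i=\mathbb E_pg-g_i$, part (b) follows from (5). We also obtain the pointwise bound
$$
\mathbb E_p|\eta|^k\lesssim\lambda^k\qquad(k\le4). \tag{6}
$$

(c) Shifting $Z$ by $tx_i$ changes each logit by at most $\gamma|t|$. Hence
$$
\mathbb E\,\mathbb E_pe^{t\xi}=e^{t^2/2}\sum_i\mathbb E\big[p_i|_{Z+tx_i}\big]\le e^{t^2/2+2\gamma|t|}.
$$
Taking $t=\pm1/(1+\gamma)$ yields $\mathbb E\,\mathbb E_p\xi^4\lesssim(1+\gamma)^4$. Combined with (6), this gives
$$
\mathbb E\,\mathbb E_p\eta^4\lesssim\Lambda^4(1+r)^4\qquad(r>0). \tag{7}
$$
By (5) and (7), $\|\partial_r^kF_r\|$ and $\|\partial_r^k\Sigma_r\|$ are $O(\Lambda^k)$. This proves (c) when $\delta=1$.

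Otherwise $\Lambda=\lambda$. Cauchy–Schwarz and (6) give $|DF_r|^2\lesssim\lambda^2\operatorname{tr}\Sigma_r$. The weights $p_ip_j$ form a softmax over at most $s^2$ pairs, so the argument for (b) applies to them and gives
$$
|\partial_r^k\Sigma_r|\lesssim\lambda^k(\operatorname{tr}\Sigma_r+\operatorname{tr}\Sigma_{r/4}).
$$
Now use $\operatorname{tr}\Sigma\le1$ and (a).

(d) The first bound follows from $|\Sigma_r|^2\le\operatorname{tr}\Sigma_r\le1$ and (a). The second follows from $\beta\Sigma_rZ=r^{-1/2}DF_r$ and (7). ∎

**Lemma 6 (gain from convexity).** *For $r,r'\in[\frac12,2]$, $|\rho|\le1$ and $k\in\{1,2\}$,*
$$
|(\partial_r^kF_r,T_\rho F'_{r'})|\lesssim\delta\Lambda^k .
$$

*Proof.* By Lemma 5(c) we may assume $\delta<1$, so that $\Lambda=\lambda$. We have $F_r=\nabla\phi_r$ with $\phi_r=\gamma^{-1}\log\sum_ie^{\gamma\xi_i}$. If ${\rm Ent}\in[0,\lambda]$ is the entropy of $p$, then
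$$
D\phi_r=-{\rm Ent}/\gamma,\qquad D^2\phi_r=({\rm Ent}+\mathbb E_p\eta^2)/\gamma .
$$
By (6), $|\partial_r^k\phi_r|\lesssim\lambda^k/\beta$ pointwise.

Put $V=T_\rho F'_{r'}$. Integration by parts gives
$$
(\partial_r^kF_r,V)=\mathbb E\big[\partial_r^k\phi_r\,(\langle Z,V\rangle-\operatorname{div}V)\big].
$$
The vector $V$ lies in the convex hull of the $x'_j$, so $\mathbb E|\langle Z,V\rangle|\le\mathbb E\max_j|\langle Z,x'_j\rangle|\lesssim\sqrt\lambda$. Also $\operatorname{div}V=\rho\,T_\rho\operatorname{div}F'_{r'}$ and $\operatorname{div}F'_{r'}\ge0$, so Lemma 5(a) gives $\mathbb E|\operatorname{div}V|\le\sqrt{2\lambda}$. The total is $O(\lambda^{k+1/2}/\beta)=O(\delta\Lambda^k)$. ∎

### A.2 Lower bounds for one layer

#### A.2.1 The term $1/d$

Take $x=x'=(e_1,e_2,e_3)$, $a=1$ and $b=2$. Then $\rho=0$, the variables $R,R',\hat\rho$ are independent, and $\hat\rho$ is symmetric with $\mathbb E\hat\rho^2=1/d$. By symmetry, $\Pi_0F_r=(1,1,1)/3$ for every $r$. With $\bar F=\mathbb E_RF_R$, equation (2) gives
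$$
\kappa^d-\kappa^\infty=\sum_{k\ge1}\mathbb E[\hat\rho^k]\,\|\Pi_k\bar F\|^2\ge\|\Pi_2\bar F\|^2/d .
$$

Let $w=(Z_2-Z_3)/\sqrt2$, which is independent of $(Z_1,Z_2+Z_3)$. Then
$$
p_1=\Big(1+2e^{\gamma((Z_2+Z_3)/2-Z_1)}\cosh(\gamma w/\sqrt2)\Big)^{-1}.
$$
So $\mathbb E[p_1\mid w]$ is strictly decreasing in $w^2$, for every $\gamma>0$ and also in the limit $\gamma\to\infty$. It follows that $\mathbb E[p_1(1-w^2)]$ is positive for all $\gamma>0$, and by continuity it is bounded away from zero on $\gamma\ge\frac12$.

The Paley–Zygmund inequality gives $\mathbb P(R\ge\frac14)\ge\frac3{16}$. Since $1-w^2$ has Hermite degree two, $\|\Pi_2\bar F\|\gtrsim1$. Hence $\mathcal E_{\rm NNGP}\gtrsim1/d$.

The same argument with $R=R'=1$ completes the proof of Proposition 3. The bound also proves Theorem 1 whenever $\Lambda$ or $d$ is below a universal constant, because the claimed rate is then $O(1/d)$. From now on both are large.

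#### A.2.2 The switch

Let $v=v_m$ be the level that a standard Gaussian exceeds with probability $1/m$. Then $v^2\le2\log m$ and $v^2\sim2\log m$. Fix $\varepsilon\in(0,\frac1{20}]$ and put
$$
\tau=(1+\varepsilon)v,\qquad m'=\lceil m^{3/2}\rceil .
$$
The list $\mathsf A$ contains $m$ orthonormal vectors, each repeated $\nu$ times. The list $\mathsf B$ contains $m'$ further orthonormal vectors, once each.

Give each entry $j$ the weight $\exp(\tau\sqrt t\,\langle Z,j\rangle)$. Let $Y_t$ be the logarithm of the ratio of the total weight of $\mathsf B$ to that of $\mathsf A$. Let $\pi_{\mathsf A}$ and $\pi_{\mathsf B}$ be the normalised weights of the distinct vectors within each list.

**Lemma 7 (switch).** *For all $m$ large enough in terms of $\varepsilon$, there is $\nu\le m'$ such that the following hold for $|t-1|\le\varepsilon$.*

*(a) $\mathbb E|Y_t-y(t)|\lesssim\sqrt\varepsilon$, where $y$ is deterministic, $y(1)=0$ and $y'\ge\varepsilon v^2/10$.*

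*(b) $\mathbb E|\log\max\pi_{\mathsf A}|\lesssim\log(1/\varepsilon)$, while $\mathbb E\max\pi_{\mathsf B}\to0$ as $m\to\infty$, uniformly in $t$.*

*Proof.* We use the notation of Lemma 11. Since $v_{m'}/v\to\sqrt{3/2}$,
$$
1+\varepsilon/3\le\tau\sqrt t/v\le1+2\varepsilon,\qquad 0.8\le\tau\sqrt t/v_{m'}\le0.9 .
$$
Lemma 11(b) gives $\mu_m(\tau\sqrt t)\asymp1/\varepsilon$ and $\mu_{m'}(\tau\sqrt t)\gtrsim v$.

Take $\nu=\lceil\nu_0\rceil$, where
$$
\nu_0=e^{\mathcal F_{m'}(\tau)-\mathcal F_m(\tau)}=\frac{m'\,\mathbb P(\xi\le v_{m'}-\tau)}{m\,\mathbb P(\xi\le-\varepsilon v)}\in[\sqrt m,m'].
$$
Let $y(t)=\mathcal F_{m'}(\tau\sqrt t)-\mathcal F_m(\tau\sqrt t)-\log\nu_0$. The concentration bound in (a) follows from Lemma 11(c) and $\log(\nu/\nu_0)\le m^{-1/2}$. Lemma 11(b) gives $y'\ge\frac v2(\varepsilon v/3-1)\ge\varepsilon v^2/10$.

For either list, Lemma 11(a) and (c) give $\mathbb E|\log\max\pi+\log\mu|\lesssim1$. This implies (b). ∎

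#### A.2.3 Two inputs that nearly agree at one temperature

Put
$$
m=\lfloor e^{\varepsilon^2\Lambda}\rfloor,\qquad\beta_0=\beta/\sqrt2,\qquad\theta=\tau/\beta_0 .
$$
For large $\Lambda$ we have $\varepsilon^2\Lambda\le v^2\le2\varepsilon^2\Lambda$ and $\varepsilon\delta\le\theta\le3\varepsilon\delta$.

Let $\mathsf W_1,\mathsf W_2$ be two groups of $m$ new orthonormal vectors, called words. Write $[w,j]=\sqrt{1-\theta^2}\,w+\theta j$, and define
$$
x=[\mathsf W_1,\mathsf A]\cup[\mathsf W_2,\mathsf B],\qquad x'=[\mathsf W_1,\mathsf A]\cup[\mathsf W_2,\mathsf A].
$$
Each bracket lists all pairs, with multiplicity. Both sequences consist of unit vectors and have length at most $2m^4\le s$. With $\beta_0$ in place of $\beta$ in the definitions of $F$ and $\Sigma$, set
$$
\psi_F(t)=\|F_t-F'_t\|^2,\qquad\psi_\Sigma(t)=\|\Sigma_t-\Sigma'_t\|^2 .
$$

**Lemma 8.** *There are universal $\varepsilon,K,C_0$ with the following property. If $\Lambda,d\ge C_0$ and $h=K\max\{\Lambda^{-1},d^{-1/2}\}$, then $\psi_F$ and $\psi_\Sigma$ satisfy the hypotheses of Lemma 10 with $t_0=1$ and respective heights*
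$$
\alpha_F\asymp\min\{1,\delta\Lambda h\},\qquad\alpha_\Sigma\asymp\delta .
$$

*Proof.* We choose $\varepsilon$ small, then $K$ large, then $C_0$ large. In particular $2h\le\varepsilon$, and $h$ lies in the range allowed by Lemma 10. Until the last paragraph, implied constants do not depend on these choices. Both functions are continuous and nonnegative.

Let $|t-1|\le\varepsilon$. Words carry the logits $\gamma_w\langle Z,w\rangle$, where $\gamma_w=\beta_0\sqrt{t(1-\theta^2)}\asymp v/\theta$. Let $\pi_1,\pi_2$ be the softmax distributions within the two groups. Let $X$ be the log ratio of the total word weight of $\mathsf W_2$ to that of $\mathsf W_1$. These three objects are independent of $Y_t$.

With $\sigma$ the logistic function, the second group receives mass $P=\sigma(X+Y_t)$ in $x$ and $P'=\sigma(X)$ in $x'$. Put $\pi=(1-P)\pi_1+P\pi_2$. The word block of $F_t$ is $\sqrt{1-\theta^2}\,\pi$, and the word–word block of $\Sigma_t$ is $(1-\theta^2)(\operatorname{diag}\pi-\pi\pi^\top)$. All other blocks have norm $O(\theta)$. The same holds for $x'$ with $P'$ in place of $P$.

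*At $t=1$.* Apply Lemma 5(a) to the $2m$ words, with an offset $y$ on $\mathsf W_2$. The trace of their covariance is at least $2\sigma'(X+y)$, so $\mathbb E\sigma'(X+y)\lesssim\theta$ for every $y$. By independence,
$$
\mathbb E|P-P'|\lesssim\theta\,\mathbb E|Y_1|\lesssim\sqrt\varepsilon\,\theta .
$$
Both word blocks are Lipschitz in $P$. Therefore
$$
\psi_F(1)+\psi_\Sigma(1)\lesssim\mathbb E|P-P'|+\theta^2\lesssim\sqrt\varepsilon\,\theta. \tag{8}
$$

*Near-ties.* Call group $k$ good if $\max\pi_k\ge0.9$ and $|\max_{w\in\mathsf W_k}\langle Z,w\rangle-v|\le C_1/v$. Lemma 5(a) gives $\mathbb E(1-|\pi_k|^2)\lesssim\theta$. Together with Lemma 11(a), this shows that a group is good with probability at least $\frac12$, for a universal $C_1$ and small $\varepsilon$.

The log total weight of a good group lies in a fixed interval of length $O(1/\theta)$. Divide this interval into pieces of length at most $y$. The two groups are i.i.d., so Cauchy–Schwarz gives
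$$
\mathbb P(\text{both good},\ |X|\le y)\gtrsim\min\{1,\theta y\}\qquad(y>0). \tag{9}
$$
By symmetry, prescribing the sign of $X$ costs only a factor of two.

*For $h\le|t-1|\le2h$.* Put $y_0=\varepsilon v^2h/20$, which is at least 10 when $K$ is large. By Lemma 7(a), $|y(t)|\ge2y_0$, and so $|Y_t|\ge y_0$ with probability at least $\frac12$. Condition on such a value of $Y_t$, and suppose that both groups are good.

If $|X|\le y_0/2$ and $X$ has the opposite sign to $Y_t$, then $|P-P'|\ge\sigma(5)-\frac12$. Also $|\pi_1-\pi_2|\ge1$. By (9),
$$
\psi_F(t)\gtrsim\min\{1,\theta y_0\}\ge\theta .
$$

If $|X|\le1$, then $P'(1-P')\ge\sigma'(1)>0.19$, whereas $P(1-P)\le e^{-9}$. The entry of $\Sigma_t$ indexed by the top words of the two groups is $-(1-\theta^2)P(1-P)\max\pi_1\max\pi_2$, and similarly for $\Sigma_t'$. Hence $|\Sigma_t-\Sigma'_t|\gtrsim1$, and (9) gives
$$
\psi_\Sigma(t)\gtrsim\theta .
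$$

For small $\varepsilon$, the bound (8) is at most a quarter of each of these lower bounds. Once $\varepsilon$ is fixed, $\theta\asymp\delta$ and $\theta y_0\asymp\delta\Lambda h$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* For $|t-1|\le2h$, replace every token $u$ of $x$ and $x'$ by $\sqrt{t/2}\,u+\sqrt{1-t/2}\,e_0$, where $e_0$ is a new orthogonal unit vector. The common component does not affect the softmax. At logit scale $\beta$, the new inputs therefore satisfy
$$
\|F_r-F'_r\|^2=\frac t2\,\psi_F(tr),\qquad\|\Sigma_r-\Sigma'_r\|^2=\frac{t^2}4\,\psi_\Sigma(tr).
$$
Choose $a,b$ with $x_a=x'_b$. For a kernel $k$, put
$$
\operatorname{dist}(k)=k_{aa}(x,x)+k_{bb}(x',x')-2k_{ab}(x,x').
$$
All three entries use the same query, so in each of them $\rho=\hat\rho=1$, $R=R'$ and $k_0=1$.

For the NNGP kernel, take the point $t$ given by Lemma 10 for $\psi_F$. By (2),
$$
4\mathcal E_{\rm NNGP}\ge\operatorname{dist}(\kappa^d)-\operatorname{dist}(\kappa^\infty)=\frac t2\big(\mathbb E\psi_F(tR)-\psi_F(t)\big)\gtrsim\frac{\min\{1,\delta\Lambda h\}}{dh^2}.
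$$
The right side has order $\min\{1,\delta\Lambda/\sqrt d\}$ for $d\le\Lambda^2$, and $\delta\Lambda^2/d$ for $d\ge\Lambda^2$. With Section A.2.1, this proves Theorem 1.

For the NTK, take the point $t$ given by Lemma 10 for $\psi_\Sigma$. The last term of (4) contributes a square to $\operatorname{dist}(\Theta^d)$ and can be dropped. Weighting the law of $R$ by $R$ gives the law of $R^+\sim\chi^2_{d+2}/d$. Hence
$$
\begin{aligned}
4\mathcal E_{\rm NTK}&\ge\frac{\beta^2t^2}{4}\Big(\mathbb E\psi_\Sigma(tR^+)+\big(1-\tfrac1d\big)\mathbb E\psi_\Sigma(tR)-2\psi_\Sigma(t)\Big)-8\mathcal E_{\rm NNGP}\\
&\ge\frac{\beta^2t^2}{4}\Big(\frac{\alpha_\Sigma}{20dh^2}-\frac{\alpha_\Sigma}{d}\Big)-8\mathcal E_{\rm NNGP}.
\end{aligned}
$$
Since $h\le\frac1{40}$, the first term has order $N\min\{1,\Lambda^2/d\}$. The second is $O(\min\{1,\Lambda^2/d\})$, and is negligible because $N\ge\Lambda$ is large.

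Finally, $t=1+h$ gives $\operatorname{dist}(\Theta^\infty)\gtrsim\beta^2\alpha_\Sigma\asymp N$. So the bound on the entries is also attained. ∎

### A.3 Depth

Implied constants in this section may depend on $L$.

*Proof of the upper bound in Theorem 4.* We use the Gaussian interpolation inequality. If two centred Gaussian vectors $G,\bar G$ have covariances differing by at most $\Delta$ entrywise, and $g$ has bounded derivatives up to order two, then
$$
|\mathbb Eg(G)-\mathbb Eg(\bar G)|\le\frac\Delta2\sup\sum_{k,l}|\partial_{kl}g| .
$$
For $g=\sum_{ij}\kappa_{ij}\zeta(G)_{ai}\zeta(G')_{bj}$ with $|\kappa_{ij}|\le1$, the sum of second derivatives is at most 20. Thus $\mathcal A^\infty_{\beta_\ell}$ is $O(\beta^2)$-Lipschitz in the entrywise maximum norm on Gram matrices with unit diagonal.

Layer normalisation is applied to Gram matrices with diagonal in $[1,2]$, where it is $O(1)$-Lipschitz. By Theorem 1, the errors after successive blocks satisfy
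$$
\Delta_\ell\lesssim\beta^2\Delta_{\ell-1}+\Lambda^2/d,\qquad\Delta_0=0 .
$$
Iterating, and using $\Delta_L\le2$, proves the claim. ∎

*Proof of the lower bound in Theorem 4.* Use the switch with $\varepsilon=\frac1{20}$ and $m=\lfloor\exp(2^{-L}\Lambda/20)\rfloor$. Consider the single sequence with tokens
$$
\sqrt z\,j+\sqrt{1-z}\,e_0,\qquad j\in\mathsf A\cup\mathsf B .
$$
Its length is at most $m^3\le s$. Its kernel is 1 on identical tokens and $1-z$ on distinct ones. We start from $z=\frac12$.

*Reduction to one variable.* A block with scale $\beta_\ell$ runs the switch at $t=\beta_\ell^2z/\tau^2$. Let $\pi_t$ be the softmax distribution on the $m+m'$ distinct vectors, and put
$$
\mathsf c(t)=\|\pi_t\|^2,\qquad\mathsf o(t,t',\rho)=(\pi_t,T_\rho\pi_{t'}).
$$
By (2), the attention kernel is $1-z+zc$ on identical tokens and $1-z+zo$ on distinct ones, where
$$
(c,o)=\begin{cases}\big(\mathsf c(t),\ \mathsf o(t,t,1-z)\big),&d=\infty,\\[2pt]
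\big(\mathbb E\,\mathsf c(tR),\ \mathbb E\,\mathsf o(tR,tR',\hat\rho)\big),&d<\infty,\end{cases}
$$
with $\rho=1-z$ in the last expectation. The block therefore preserves the form of the kernel, and maps $z$ to
$$
z^+=\frac{z(1+c-o)}{2-z+zc}. \tag{10}
$$
Since $0\le o\le c\le1$, we have $z/2\le z^+\le z$. Thus $z\in[2^{-L-1},\frac12]$ throughout. For large $\Lambda$, every $t$ with $|t-1|\le\varepsilon$ is realised by some $\beta_\ell\in[1,\beta]$. Differentiating (10) gives $\partial_cz^+\ge z/4$ and $|\partial_oz^+|\le1$.

*Two estimates.* We have
$$
\mathsf c(t)=\mathbb E\big[\sigma(-Y_t)^2|\pi_{\mathsf A}|^2+\sigma(Y_t)^2|\pi_{\mathsf B}|^2\big].
$$
By Lemma 7 and Markov's inequality, there are $\alpha>0$ and $K$ such that, for large $\Lambda$,
$$
\mathsf c\ge3\alpha\ \text{ on }[1-\varepsilon,1-K/\Lambda],\qquad\mathsf c\le\alpha/4\ \text{ on }[1+K/\Lambda,1+\varepsilon]. \tag{11}
$$
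Indeed, on the left interval, $Y_t\le0$ and $\max\pi_{\mathsf A}\gtrsim1$ hold together with probability at least $\frac12$. This fixes $\alpha$. On the right interval, $\mathsf c\le\mathbb E\sigma(-Y_t)+\mathbb E\max\pi_{\mathsf B}$, which is small for large $K$ and $m$.

Gaussian hypercontractivity states that $(g,T_\rho g')\le\|g\|_{L^{1+\rho}}\|g'\|_{L^{1+\rho}}$ for $0\le\rho\le1$ (O'Donnell, 2014, chapter 11). Each coordinate of $\pi_t$ lies in $[0,1]$, and has mean at most $1/m$ or $1/m'$ according to its list. Hence
$$
\mathsf o(t,t',\rho)\le2m^{-(1-\rho)/2}\qquad(t,t'>0). \tag{12}
$$

Let $\Delta_\ell$ be the absolute difference between the values of $z$ after $\ell$ blocks with head dimensions $d$ and $\infty$. We choose the scales inductively so that $\Delta_\ell\gtrsim\min\{1,\Lambda^{\ell+1}/d\}$.

*The first block.* Let $h=K'\max\{\Lambda^{-1},d^{-1/2}\}$ with $K'\ge2K$ large, and let $t_0=1+h/2$. By (11), Lemma 10 applies to $u(t)=\mathsf c(t)+\alpha(t-t_0)/h$. Since $\mathbb ER=1$, the linear term cancels, and we obtain a point $t$ with
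$$
\mathbb E\,\mathsf c(tR)-\mathsf c(t)\gtrsim\min\{1,\Lambda^2/d\}.
$$
Choose $\beta_1$ to realise this $t$.

It remains to rule out cancellation by $o$. Here $\rho=\frac12$, so $\hat\rho\in[\frac14,\frac34]$ on $\mathcal U$. Write $T_{\hat\rho}=T_{0.9}T_{\hat\rho/0.81}T_{0.9}$. The middle factor has bounded derivatives in $S$, because $\hat\rho/0.81<0.93$. Lemma 5(b), positivity of $T_{0.9}$ and (12) give
$$
\|T_{0.9}\,\partial_r^k\pi_{tr}\|^2\lesssim(\log m)^{2k}m^{-0.095}\lesssim1\qquad(k\le2,\ r\in[\tfrac12,2]).
$$
By Lemma 9(b), the two values of $o$ differ by $O(1/d)$. This is negligible against $\min\{1,\Lambda^2/d\}$ for large $\Lambda$ and $d$. So (10) gives $\Delta_1\gtrsim\min\{1,\Lambda^2/d\}$.

*Later blocks.* Let $z<\bar z$ be the two current values and $\Delta=\bar z-z$. By induction, $\Delta\gtrsim\min\{1,\Lambda^2/d\}$. Let $B(z,t)$ denote the update (10) for $d=\infty$. At fixed $t$, it is $O(1)$-Lipschitz in $z$. This is because $\mathsf o(t,t,\rho)$ is a power series in $\rho$ with nonnegative coefficients of sum at most 1, so its derivative is at most $1/(1-\rho)$.

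Suppose first that $\Delta$ and $\Lambda^2/d$ are both below a small constant depending on $L$. Put $t_k=(1-K/\Lambda)(\bar z/z)^k$, and let $k_*$ be the first index with $t_{k_*}\ge1+K/\Lambda$. Then $k_*\lesssim1+1/(\Lambda\Delta)$ and $t_{k_*}\le1+\varepsilon$.

By (11) and (12), $B(z,t_0)-B(z,t_{k_*})\gtrsim1$. Some $k<k_*$ therefore satisfies
$$
B(z,t_k)-B(z,t_{k+1})\gtrsim\min\{1,\Lambda\Delta\}.
$$
Choose $\beta_\ell^2=t_k\tau^2/z$, so that $z$ and $\bar z$ run the switch at $t_k$ and $t_{k+1}$ respectively. By the Lipschitz bound and Theorem 1, the new difference is at least
$$
c'\min\{1,\Lambda\Delta\}-C'\Delta-C'\Lambda^2/d ,
$$
where $c',C'$ depend only on $L$. Each subtracted term is below $c'/4$ by the smallness assumption. Each is also below $c'\Lambda\Delta/4$ for large $\Lambda$, since $\Delta\gtrsim\Lambda^2/d$. So the new difference is $\gtrsim\min\{1,\Lambda\Delta\}$.

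In the remaining case $\Delta\gtrsim1$, and we take $\beta_\ell=1$. By Jensen's inequality, the weight of a distinct vector $j$ is at most $e^{\sqrt z(\xi_j-\bar\xi)}$ divided by the number of distinct vectors in its list. Here $\xi_j=\langle Z,j\rangle$, and $\bar\xi$ is its average over that list. Thus $o\le c\lesssim1/m$ for $d=\infty$. By Theorem 1, both updates have the form $z/(2-z)+O(1/m+1/d)$. The main term has slope at least $\frac12$, so the new difference is at least $\Delta/4$.

This completes the induction. ∎

### A.4 Auxiliary results

Write $q=U$ and $q'=\rho U+\sqrt{1-\rho^2}\,V$, with $U,V\sim\mathcal N(0,I_d/d)$ independent. Let $S$ be the Gram matrix of $U,V$. Then $R$, $R'$ and $\langle q,q'\rangle$ are linear in $S$, and equal $1$, $1$ and $\rho$ at $S=I$.

**Lemma 9 (expansion in the query Gram matrix).** *There is a universal ball $\mathcal U$ around $I$ on which $R,R'\in[\frac12,2]$ and $|\hat\rho-\rho|\le\frac14$. It satisfies $\mathbb P(S\notin\mathcal U)\lesssim d^{-2}$, and the following hold.*

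*(a) The map $S\mapsto T_{\hat\rho}$ is twice differentiable in operator norm on $\mathcal U$, with derivatives bounded uniformly in $\rho$.*

*(b) If $\Phi$ and its first two derivatives are bounded by $M$ on $\mathcal U$, and $\mathbb E\Phi(S)^2\le M^2$, then $|\mathbb E\Phi(S)-\Phi(I)|\lesssim M/d$.*

*Proof.* We have $\mathbb ES=I$ and $\mathbb E|S-I|^4\lesssim d^{-2}$, which gives the probability bound.

(a) Replacing $q'$ by $-q'$ if necessary, assume $\rho\ge0$. The identity $1-\hat\rho^2=(1-\rho^2)\det S/(RR')$ gives
$$
\hat\rho=1-(1-\rho)w,\qquad w=\frac{(1+\rho)\det S}{(1+\hat\rho)RR'} .
$$
Here $w=1$ at $S=I$. On a small enough ball, $|w-1|\le\frac12$ and the first three derivatives of $w$ in $S$ are bounded, uniformly in $\rho\in[0,1]$.

Put $\epsilon=1-\rho$. On this ball $|1-\epsilon w|\le1-\epsilon/2$, so for $j\le3$ and every $k$,
$$
|\partial_w^j(1-\epsilon w)^k|\le2^j(k\epsilon)^je^{-k\epsilon/2}\lesssim1 .
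$$
All eigenvalues $\hat\rho^k$ of $T_{\hat\rho}$ thus have three uniformly bounded derivatives in $S$. The eigenspaces do not depend on $S$, which proves (a).

(b) Subtract the first-order Taylor polynomial at $I$, whose mean is $\Phi(I)$. On $\mathcal U$ the remainder is $O(M|S-I|^2)$. Its second moment is $O(M^2)$, so by Cauchy–Schwarz its contribution off $\mathcal U$ is $O(M/d)$. ∎

**Lemma 10 (a narrow valley forces a bias).** *There is a universal $K_0$ with the following property. Let $K_0/\sqrt d\le h\le1/K_0$, $t_0\in[1,2]$ and $\alpha>0$. Suppose that $u\colon(0,\infty)\to\mathbb R$ is continuous and*

- *$u(t_0)\le\alpha/4$;*
- *$u(t)\ge\alpha$ whenever $h\le|t-t_0|\le2h$;*
- *$u(t)\ge-\alpha|t-t_0|/h$ for all $t$.*

*Then there is $t$ with $|t-t_0|<h$ and $u(t)\le\alpha$ such that, for both $R\sim\chi^2_d/d$ and $R\sim\chi^2_{d+2}/d$,*
$$
\mathbb Eu(tR)-u(t)\ge\frac{\alpha}{20dh^2}.
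$$

*Proof.* Let $t$ minimise $u(t)-\alpha(t-t_0)^2/(8h^2)$ over $|t-t_0|\le2h$. This function is at most $\alpha/4$ at $t_0$, and at least $\alpha/2$ for $h\le|t-t_0|\le2h$. Hence $|t-t_0|<h$ and $u(t)\le\alpha$.

Put $J=t(R-1)$. We claim that
$$
u(t+J)-u(t)\ge\frac{\alpha}{8h^2}\big(2(t-t_0)J+J^2\big)-\frac{4\alpha J^4}{h^4}.
$$
For $|J|\le h$ this follows from minimality. For $|J|>h$, the left side is at least $-3\alpha J^4/h^4$, and the first term on the right is at most $\alpha J^4/h^4$.

For either law of $R$, we have $|\mathbb EJ|\le5/d$, $\mathbb EJ^2\ge1/d$ and $\mathbb EJ^4\lesssim d^{-2}$. Taking expectations gives the lower bound
$$
\frac{\alpha}{8dh^2}\Big(1-10h-O\big((dh^2)^{-1}\big)\Big),
$$
which suffices for large $K_0$. ∎

The last lemma collects estimates for the random energy model. Its exact fluctuation limits are due to Bovier et al. (2002); we prove the uniform bounds needed here. Let $\xi,\xi_1,\dots,\xi_m$ be independent standard Gaussians, let $v=v_m$, and put
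$$
\mathcal Z(\tau)=\sum_{j\le m}e^{\tau\xi_j},\qquad\mu_m(\tau)=m\,\mathbb E[e^{\tau(\xi-v)};\,\xi\le v],\qquad\mathcal F_m(\tau)=\tau v+\log\mu_m(\tau).
$$

**Lemma 11.** *For large $m$ and all $\tau>0$:*

*(a) $\mathbb E(\max_j\xi_j-v)^2\lesssim v^{-2}$.*

*(b) $\mu_m(\tau)\gtrsim v/(1+(\tau-v)_+)$, and $\mu_m(\tau)\le2v/(\tau-v)$ if $\tau>v$. Moreover, $\min\{\tau,v\}-1\le\mathcal F'_m(\tau)\le\min\{\tau,v\}$.*

*(c) If $\frac34\le\tau/v\le\frac32$, then $\mathbb E|\log\mathcal Z(\tau)-\mathcal F_m(\tau)|\lesssim\mu_m(\tau)^{-1/2}$.*

*Proof.* Let $\varphi$ be the standard Gaussian density, and write $M=\max_j\xi_j$ and $\mu=\mu_m(\tau)$. The Mills ratio bounds
$$
t_+\le\varphi(t)/\mathbb P(\xi>t)\le t_++1
$$
give $v\le m\varphi(v)\le2v$. We also use $\varphi(v+y)=\varphi(v)e^{-vy-y^2/2}$.

(a) A union bound gives $\mathbb P(M>v+y)\le2e^{-vy}$ for $y\ge0$. For $0\le y\le2v$,
$$
\mathbb P(M<v-y)\le e^{-my\varphi(v)}\le e^{-vy}.
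$$
For $y>2v$, this probability is at most $\mathbb P(\xi<-y/2)\le e^{-vy/4}$. Integrating the tails proves (a).

(b) The bounds on $\mu$ follow from
$$
\mu=m\varphi(v)\int_0^\infty e^{-(\tau-v)y-y^2/2}\,dy .
$$
The bounds on the derivative follow from $\mathcal F'_m(\tau)=\tau-\varphi(\tau-v)/\mathbb P(\xi>\tau-v)$.

(c) In this range $\mu\gtrsim1$. Split $e^{-\tau v}\mathcal Z=\mathcal Z^-+\mathcal Z^+$ according to whether $\xi_j\le v$ or $\xi_j>v$. Then
$$
\mathbb E\mathcal Z^-=\mu,\qquad\operatorname{Var}\mathcal Z^-\le\frac{m\varphi(v)}{2\tau-v}\le4,\qquad\mathbb E\sqrt{\mathcal Z^+}\le\frac{m\varphi(v)}{v-\tau/2}\le8 ,
$$
where the last bound uses subadditivity of the square root.

The positive part of $\log\mathcal Z-\mathcal F_m$ is at most $|\mathcal Z^-/\mu-1|+\sqrt{\mathcal Z^+/\mu}$, which has mean $O(\mu^{-1/2})$.

On the event $\mathcal Z^-\ge\mu/2$, the negative part is at most $2|\mathcal Z^-/\mu-1|$. The complement has probability at most $16/\mu^2$, and there the negative part is at most $|\log\mu|+\tau|M-v|$. By (a) and Cauchy–Schwarz, the negative part has mean $O((1+|\log\mu|)/\mu)=O(\mu^{-1/2})$. ∎
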